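# Planar P-Functions and Convergence of Chambolle–Pock for Transistor Amplifiers without Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chambolle–Pock algorithm is known to solve the common-emitter amplifier when the transistor is shunted by leakage resistors that are comparable in size to the loads. In this work, we remove this restriction. We first prove that the proximal point algorithm converges, with any constant stepsize, for every continuous P-function on the plane that has a zero. The proof is a discrete flux argument along staircase paths. We then show that Chambolle–Pock with reciprocal stepsizes is such an iteration for the Ebers–Moll amplifier. It therefore converges for all nondegenerate monotone loads, without any leakage. With a leakage resistance $r$, it converges for incremental load conductances down to $-1/r$, and this threshold is optimal. Under uniform slope bounds, convergence is globally linear.

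## 1. Introduction

Splitting methods can simulate circuits whose elements are nonsmooth or multi-valued. When all elements are monotone, the Chambolle–Pock algorithm (CPA) [2, 3] and Douglas–Rachford splitting [4] find an operating point whenever one exists. Transistors are not monotone and lie outside this theory.

Quan, Evens, Sepulchre and Patrinos [1] approached them through the scaled relative graph (SRG). They proved that the Ebers–Moll transistor is $3\pi/4$-angle-bounded, and hence semimonotone. Using [5], they deduced convergence of CPA for a common-emitter amplifier whose junctions are shunted by leakage resistors $r$. Their theorem requires the two loads either to be $\sigma$-monotone with $\sigma>(\sqrt2-1)r/2$, or to have incremental conductances in $[-\frac1{9r},\frac1r]$.

However, these conditions make the leakage a dominant part of the circuit. For the $30\,\Omega$ emitter resistor used in [1], the first one requires $r<145\,\Omega$. The angle bound is tight, and it cannot by itself give convergence without leakage (Example 5.4).

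Other work in this direction changes the algorithm or retains quantitative restrictions. Monotonicity of pairs [6] was applied to transistors in [7], using resolvents adapted to the pair. Compositions of monotone operators are treated in [8] by a warped iteration under a gain condition, and semimonotone splitting is developed further in [9]. The $\ell^1$ theory of [10] covers standard splitting methods for Lipschitz maps, with stepsizes limited by their slopes. Uniqueness results and special-purpose iterations for diagonally dominant circuit equations are classical [11, 12].

In this work, we analyze the unmodified CPA through P-functions [13], for which monotonicity is required in only one coordinate, depending on the pair of points. Proximal methods for such functions have been studied with stepsizes tending to infinity [14]. Our argument for constant stepsizes is inspired by Bendixson's criterion and by Olech's flux method for planar differential equations [15]. Those results do not transfer directly to maps, for which the Markus–Yamabe property fails already in the plane [16].

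The contributions are the following.

1. We prove that the proximal point algorithm converges for every continuous planar P-function with a zero (Theorem 3.3).
2. We prove that CPA with $\gamma\tau=1$ converges for the amplifier with any leakage $r\in(0,\infty]$ and any nondegenerate loads with incremental conductances in $[-\frac1r,\infty]$ (Theorem 5.1). For monotone loads, $\tau>0$ is arbitrary. For both load classes of [1], we obtain a global linear rate, which persists for $\gamma\tau$ near $1$.
3. We show that the threshold $-1/r$ is optimal and that nondegeneracy cannot be omitted. We also exhibit a cycle at relaxation parameter $3/2$, which shows that the result does not come from firm nonexpansiveness in some other inner product.

The improvement concerns the class of circuits. We do not claim it for the whole region $\gamma\tau<1$ in which the stepsizes of [1] lie.

### 1.1. Notation

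We write $\operatorname{gph}A$ for the graph of an operator $A$ and $J_{\gamma A}=(\mathrm{id}+\gamma A)^{-1}$ for its resolvent. An operator is *multi-valued* if some point has at least two images. When two points are compared, $\Delta$ denotes the difference between the corresponding values of a quantity. We set $1/\infty=0$. We use Minty's theorem in the following form: if $A$ is maximally monotone on $\mathbb R$ and $a,b>0$, then for each $c$ exactly one $(v,u)\in\operatorname{gph}A$ satisfies $av+bu=c$.

## 2. Staircases of planar P-functions

We begin by attaching a path to each proximal step.

**Definition 2.1** ([13]). A map $H:\mathbb R^2\to\mathbb R^2$ is a *P-function* if any two distinct points admit a coordinate $j$ with $\Delta z_j\,\Delta H_j>0$.

In particular, $H_j$ is strictly increasing in the $j$th variable, and $H$ has at most one zero. Until Theorem 3.3, $H$ is a continuous P-function with $H(0)=0$.

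A *step* is a pair of points $z=(x,y)$ and $z^+=(x^+,y^+)$ with $z=z^++H(z^+)$. Its displacement is $(p,q)=z^+-z=-H(z^+)$. Any two steps with distinct endpoints $z^+$ satisfy

$$\Delta x^+\Delta p<0\quad\text{or}\quad\Delta y^+\Delta q<0. \tag{1}$$

In the second case, $\Delta y$ has the sign of $\Delta y^+$ and $|\Delta y|=|\Delta y^+|+|\Delta q|$. The analogous statement holds in the first case. Comparing with the constant step at the origin, every step with $z^+\neq0$ satisfies

$$x^+p<0\quad\text{or}\quad y^+q<0. \tag{2}$$

These alternatives are equivalent to $0<x^+/x<1$ and $0<y^+/y<1$, respectively.

The *staircase* of a step consists of a horizontal *leg* from $(x,y)$ to $(x^+,y)$, followed by a vertical leg to $(x^+,y^+)$. Legs are closed oriented segments, and those of length zero are discarded. The horizontal leg is given the *label* $q$, and the vertical leg the label $p$. Parts of legs inherit these labels.

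Reflection in either axis preserves P-functions, steps and staircases. Exchanging the coordinates preserves P-functions and steps.

**Definition 2.2.** An oriented horizontal segment is *outward* at its point $(a,b)$ if $a\neq0$ and its direction has the sign of $a$. For a vertical segment, $b$ takes the place of $a$. A family of such segments is *admissible* if

- (a) no segment contains the origin;
- (b) no segment lying on a coordinate axis is outward at any of its points;
- (c) there is no point at which a horizontal and a vertical segment are both outward.

**Lemma 2.3.** *The legs of all steps with $z^+\ne0$ form an admissible family. Moreover:*

1. *If an upward and a downward leg share a height, they lie on different vertical lines, and the one on the right has the smaller label.*
2. *If a rightward and a leftward leg share an abscissa, their heights differ by at least $|\Delta q|>0$, and the higher one has the smaller label.*

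*Proof.* A leg through the origin has either $y=0$ and $xx^+\le0$, or $x^+=0$ and $yy^+\le0$. Both contradict (2), which proves (a).

A horizontal leg that is outward at $(a,b)$ has $x^+p>0$. By (2), $b=y\neq0$ and $bq<0$. Likewise, a vertical leg that is outward at $(a,b)$ has $a=x^+\ne0$ and $ap<0$. This proves (b).

For (c), we may assume $a,b>0$. The step of the horizontal leg then has $x^+\ge a$, $y^+<b$ and $p>0>q$. The step of the vertical leg has $x^+=a$, $y^+\ge b$ and $p<0<q$. This pair violates (1).

In item 1, taking the upward step first gives $\Delta y^+\ge0$ and $\Delta q>0$. Hence (1) yields $\Delta x^+\Delta p<0$, which is the claim. In item 2, we obtain $\Delta y^+\Delta q<0$ in the same way. Therefore $\Delta y\,\Delta q<0$ and $|\Delta y|\ge|\Delta q|$. ∎

The paths used below may intersect themselves many times. The next lemma shows that they nevertheless have a single orientation.

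**Lemma 2.4.** *Let $\Gamma$ be a closed path made of a finite admissible family of segments, and let $w$ be its winding number on $\mathbb R^2\setminus\Gamma$. Then $w\ge0$ everywhere or $w\le0$ everywhere.*

*Proof.* Suppose that $\max w>0$, and let $U$ be a component of $\mathbb R^2\setminus\Gamma$ on which $w$ is maximal. We show that $0\in U$, so that $w(0)>0$. By reflection, $\min w<0$ then implies $w(0)<0$, and the lemma follows.

Assume that $0\notin U$. The set $U$ is bounded, and it is simply connected because $\Gamma$ is connected. Hence the polar angle has a continuous branch $\vartheta$ on $U$.

The axes, together with the horizontal and vertical lines through the vertices of $\Gamma$, cut the plane into open cells. Finitely many cells lie in $U$, and by (a) none of these has the origin as a corner. Among them, choose a cell $S$ minimizing $\inf_S\vartheta$. Quarter turns preserve admissibility and winding numbers, so we may assume that $S$ lies in the first quadrant. The infimum is the angle of the lower right corner $(a,b)$ of $S$, where $a>0$ and $b\geq0$.

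The open bottom side of $S$ must meet $\Gamma$. Otherwise the cell below would lie in $U$, and continuing $\vartheta$ across that side would give smaller values. Every segment meeting this open side contains it. The decrease of $w$ from $S$ to the cell below is the number of rightward segments on the side minus the number of leftward ones. This decrease is nonnegative, so at least one segment is rightward. By (b), $b>0$.

Since $b>0$, the cell to the right of $S$ also contains points of smaller angle. The same argument gives an upward segment containing the right side of $S$. Both segments are outward at $(a,b)$, contradicting (c). ∎

Consider now a path whose vertical segments carry constant labels $P$ and whose horizontal segments carry constant labels $Q$. Its *flux* is

$$\mathcal F=\int P\,dy-Q\,dx .$$

A complete staircase has flux $pq-qp=0$.

**Lemma 2.5.** *Let $\Gamma$ be a closed labelled path with $w\ge0$. At all but finitely many heights, its vertical segments can be grouped into pairs, each consisting of an upward segment and a downward segment weakly to its left. Similarly, at all but finitely many abscissae, each leftward segment can be paired with a rightward segment weakly below it. For these pairings,*

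$$-\mathcal F=\int\sum_{\text{pairs}}(P_{\rm down}-P_{\rm up})\,dy+\int\sum_{\text{pairs}}(Q_{\rm right}-Q_{\rm left})\,dx. \tag{3}$$

*Every term in which both segments are parts of legs is positive.*

*Proof.* Traverse from left to right a horizontal line that contains no vertex. The winding number equals the number of downward segments passed minus the number of upward segments passed. It is nonnegative and ends at zero, so the segments can be matched like parentheses. Vertical lines are treated in the same way, from bottom to top. Formula (3) is the definition of $\mathcal F$, regrouped by height and abscissa. Positivity follows from Lemma 2.3. ∎

## 3. Proximal point iterations for planar P-functions

We now consider a sequence $z^k=(x_k,y_k)$ with

$$z^k=z^{k+1}+H(z^{k+1}),\qquad (p_k,q_k)=z^{k+1}-z^k. \tag{4}$$

A constant stepsize can be absorbed into $H$. By (2), a sequence that reaches the origin stays there, so we assume that $z^k\neq0$ for all $k$. We first show that outward motion in one coordinate forces a definite inward motion in the other.

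**Lemma 3.1.** *There is $\eta>0$ such that every step with $|x^+|\ge1$ and $x^+p\ge0$ satisfies $y^+\ne0$ and $q\operatorname{sgn}(y^+)\le-\eta$. The same holds with the coordinates exchanged.*

*Proof.* Choose $\varepsilon>0$ such that $H_1(-1,b)<0<H_1(1,b)$ for $|b|\le\varepsilon$. A step as in the statement has $x^+H_1(z^+)\le0$, so $|y^+|>\varepsilon$.

By the intermediate value theorem, $H_1$ vanishes at points $\zeta_\pm=(\xi_\pm,\pm\varepsilon)$ with $|\xi_\pm|<1$. Comparison with the origin gives $\pm H_2(\zeta_\pm)>0$. Let $\eta$ be the smaller of these two numbers.

If $y^+>\varepsilon$, then $(x^+-\xi_+)H_1(z^+)\le0$. Definition 2.1, applied to $z^+$ and $\zeta_+$, therefore gives $-q=H_2(z^+)>H_2(\zeta_+)\ge\eta$. The case $y^+<-\varepsilon$ is symmetric. Finally, decrease $\eta$ so that it serves both orders of the coordinates. ∎

**Proposition 3.2.** *Every sequence satisfying (4) is bounded.*

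*Proof.* **Step 1: abscissae of crossings.** Call $k$ a *crossing* if $y_ky_{k+1}\le0$. By (2), a crossing has $x_{k+1}p_k<0$. We claim that $x_{k+1}$ is bounded above over all crossings.

Suppose not, and fix a crossing $m$ with $x_{m+1}\ge1$. There are crossings $n>m$ with arbitrarily large $x_{n+1}$ such that $x_{n+1}>x_{k+1}$ for all crossings $m\le k<n$. For such $n$ we have $y_n\ne0$, since otherwise $n-1$ would be a crossing with $x_n>x_{n+1}$. After a reflection, $y_n<0\le y_{n+1}$.

Let $\Gamma$ start at $(x_{m+1},0)$, follow the staircases until $(x_{n+1},0)$, and return along the axis. The returning segment is nowhere outward, so $\Gamma$ is admissible.

Except for its last two segments, $\Gamma$ meets the horizontal axis only to the left of $(x_{n+1},0)$. Indeed, a vertical leg meets the axis at the abscissa $x_{k+1}$ of a crossing $k$, and a horizontal leg on the axis joins two such abscissae. Thus $w=0$ on the ray to the right of $(x_{n+1},0)$. At this point $\Gamma$ turns from upward to leftward, so $w=1$ just to its lower left. By Lemma 2.4, $w\ge0$.

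Give the returning segment the label $\eta$. At each abscissa, it is paired with a rightward leg of some step $l$ with $y_l\le0$ and $x_{l+1}\ge1$. By Lemma 3.1, $y_l=y_{l+1}-q_l$ has the sign of $y_{l+1}$, so $y_{l+1}<0$ and $q_l\ge\eta$. All terms in (3) are therefore nonnegative. Since complete staircases have zero flux,

$$0\ge\mathcal F=p_my_{m+1}-p_ny_{n+1}+\eta(x_{n+1}-x_{m+1}).$$

As $p_ny_{n+1}\le0$, we obtain $x_{n+1}\le x_{m+1}+|p_my_{m+1}|/\eta$. This is a contradiction.

**Step 2: endpoints of crossings.** By reflection, $|x_{k+1}|$ is bounded over all crossings. If a crossing has $y_{k+1}>0$, then

$$y_{k+1}\le q_k=-H_2(z^{k+1})\le-H_2(x_{k+1},0).$$

A symmetric bound holds if $y_{k+1}<0$. The same reasoning applies with the coordinates exchanged. Hence some square $[-\ell,\ell]^2$, with $\ell\ge1$, contains $z^0$ and every $z^{k+1}$ for which $x_kx_{k+1}\le0$ or $y_ky_{k+1}\le0$.

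**Step 3: motion within a quadrant.** It remains to bound, uniformly, each finite or infinite run $z^m,z^{m+1},\dots$ that starts in this square and stays in one open quadrant. We may take the first quadrant. Let $z^k$ be the first point of the run outside the square. Exchanging the coordinates if necessary, assume that $x_k>\ell$.

Call an index $l\ge k$ of the run a *record* if $x_l>x_j$ for all $m\le j<l$. At a record, $p_{l-1}>0$, and so $q_{l-1}\le-\eta$ by Lemma 3.1. In particular, $k$ is a record and $y_k\le\ell-\eta$.

If $l$ is a record, then $y_j\le y_l$ for all $j>l$ up to and including the next record. Otherwise, take the first $j$ with $y_j>y_l$. Then $q_{j-1}>0$, so $p_{j-1}<0$ by (2), and $x_j<x_{j-1}\le x_l$. The steps ending at $z^j$ and $z^l$ then violate (1).

It follows that $y_j\le\ell$ throughout the run, and that the height decreases by at least $\eta$ from one record to the next. There are thus at most $\ell/\eta$ records. Each raises the largest abscissa by at most

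$$p_{l-1}=-H_1(x_l,y_l)\le-H_1(0,y_l)\le\max_{|b|\le\ell}|H_1(0,b)|.$$

The resulting bound does not depend on the run. ∎

**Theorem 3.3.** *Let $H:\mathbb R^2\to\mathbb R^2$ be a continuous P-function with a zero $z^\star$. Then every sequence satisfying (4) converges to $z^\star$.*

*Proof.* Translate $z^\star$ to the origin. By Proposition 3.2, it suffices to exclude a nonzero cluster point. Suppose that, along an infinite index set $K$, the steps $(z^k,z^{k+1})$ converge to a step $(\bar z,\bar z^+)$ with $\bar z^+\ne0$. By (2) and symmetry, we may assume that $\bar x^+>0$ and $\bar p<0$. Put $\xi=(\bar x+\bar x^+)/2$. For large $m\in K$, we have $0<x_{m+1}<\xi<x_m$.

We claim that there is $c>0$ such that, for all large $m\in K$ and all $l$,

$$p_l>0\ \text{ and }\ x_{l+1}\ge x_{m+1}\quad\Longrightarrow\quad|q_l-q_m|\ge c. \tag{5}$$

Otherwise, boundedness and continuity give a limiting step with $p\ge0>\bar p$, $x^+\ge\bar x^+$ and $q=\bar q$. Together with $(\bar z,\bar z^+)$, it violates (1).

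Take large $m<n$ in $K$, so that $|y_n-y_m|<c$. Let $\Gamma$ start at $(\xi,y_m)$, follow the staircases until $(\xi,y_n)$, and return along a vertical segment with label $0$.

By (5) and Lemma 2.3, every rightward leg containing the abscissa $\xi$ lies at vertical distance at least $c$ from $y_m$. No such leg meets the returning segment, so $\Gamma$ is admissible. By Lemma 2.4, and after a reflection in the horizontal axis if necessary, $w\ge0$. This reflection does not change $|\mathcal F|$.

We apply (3). Over the abscissae in $(x_{m+1},\xi)$, the first segment of $\Gamma$ is paired with rightward legs, and these terms are at least $c$ by (5). The terms involving the returning segment are at least $-\sup_k|p_k|$. All other terms are positive. Therefore

$$|\mathcal F|\ge c\,(\xi-x_{m+1})-|y_n-y_m|\sup_k|p_k|.$$

The right-hand side tends to $c|\bar p|/2>0$ as $m,n\to\infty$ in $K$. On the other hand, only the two incomplete staircases contribute to the flux, so

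$$\mathcal F=q_m(\xi-x_m)-q_n(\xi-x_n)\longrightarrow0.$$

This is a contradiction. ∎

For splitting methods, it is convenient to restate the theorem in terms of the iteration map.

**Corollary 3.4.** *Let $T:\mathbb R^2\to\mathbb R^2$ be $L$-Lipschitz and let $c>0$. Suppose that any two distinct points admit a coordinate $j$ with $\Delta z_j\ne0$ and*

$$c\le\Delta T_j/\Delta z_j<1.$$

1. *The map $T$ has at most one fixed point. If it has one, every orbit converges to it.*
2. *If the quotient can always be taken in $[c,1-c]$, then a fixed point $z^\star$ exists, and $\|T^kz-z^\star\|\le C\varrho^k\|z-z^\star\|$ for all $z$ and $k$. Here $C$ and $\varrho<1$ depend only on $L$ and $c$.*

*Proof.* Pairs that differ in one coordinate show that $T_j$ has slopes at least $c$ in $z_j$. For a general pair, with $j=1$ say, it follows that

$$c|\Delta z_1|\le|\Delta T_1|,\qquad c|\Delta z_2|\le|\Delta T_2|+L|\Delta z_1|.$$

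Thus $T$ is bi-Lipschitz. Its range is closed, and it is open by invariance of domain, so $T$ is a homeomorphism of $\mathbb R^2$. The map $H=T^{-1}-\mathrm{id}$ is a continuous P-function, because $\Delta T_j(\Delta z_j-\Delta T_j)>0$. Its zeros are the fixed points of $T$, and the orbits of $T$ satisfy (4). This proves item 1.

In item 2, the same argument shows that $\mathrm{id}-T$ is onto, so a fixed point exists. Translate it to the origin. Let $\mathcal T$ be the set of all maps that fix the origin and satisfy the hypothesis of item 2 with these $L$ and $c$. By Arzelà–Ascoli, $\mathcal T$ is compact for locally uniform convergence. The hypothesis passes to limits because, for a fixed pair of points, $j$ is constant along a subsequence.

By item 1, each $T\in\mathcal T$ and each unit vector $z$ admit an $n$ with $\|T^nz\|<\frac12$. This condition is open in $(T,z)$, so we can take $n\le N$ for some $N=N(L,c)$. The set $\mathcal T$ is invariant under the rescalings $T\mapsto T(\theta\,\cdot)/\theta$, $\theta>0$. Hence every orbit halves its norm within $N$ steps, and

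$$\|T^kz\|\le\max\{1,L\}^N\,2^{-\lfloor k/N\rfloor}\|z\|. \qquad\blacksquare$$

**Remark 3.5.** Theorem 3.3 fails in dimension three. If $\Pi$ is the cyclic permutation matrix, then $I+3\Pi$ has positive principal minors and so defines a P-function. It has the eigenvalues $\frac12(-1\pm3\sqrt{-3})$. Generic proximal point sequences with a stepsize below $1/7$ therefore diverge.

## 4. Portwise monotonicity of circuit elements

We next record the properties of the loads and of the transistor that are needed in Section 5. Throughout, $r\in(0,\infty]$ is the leakage resistance, and $r=\infty$ means that there is no leakage.

### 4.1. One-dimensional loads

The loads $R_1,R_2:\mathbb R\rightrightarrows\mathbb R$ map currents to voltages. We assume that their incremental conductances lie in $[\mu,1/\sigma]$, in the following sense.

**Assumption 4.1.** There are $\mu\ge-1/r$ and $\sigma\ge0$ such that, for $j=1,2$, the operator $R_j^{-1}-\mu\,\mathrm{id}$ is maximally monotone. If $\sigma>0$, then $R_j^{-1}$ is moreover single-valued with slopes at most $1/\sigma$.

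All maximally monotone loads qualify, with $\mu=\sigma=0$. Adding a constant to $R_j$ preserves the assumption.

**Lemma 4.2.** *Suppose that Assumption 4.1 holds, and let $\tau>0$ with $1+\tau\mu>0$. For each $z\in\mathbb R$, exactly one $(i,-e)\in\operatorname{gph}R_j$ satisfies $z=e-\tau i$. The slopes $\nu$ of the map $z\mapsto e$ satisfy*

$$\frac{\sigma}{\sigma+\tau}\le\nu\le\frac1{1+\tau\mu}.$$

*Proof.* With $V=-e$, the equation reads $(1+\tau\mu)V+\tau(i-\mu V)=-z$, and Minty's theorem applies. Each slope equals $1/(1+\tau g)$, where $g=\Delta i/\Delta V\in[\mu,1/\sigma]$. The value $g=\infty$ is allowed when $\sigma=0$. ∎

### 4.2. Transistor

The Ebers–Moll model is

$$T_{\rm NPN}(v)=\{Mu\mid u_1\in D_1(v_1),\ u_2\in D_2(v_2)\},\qquad M=\begin{pmatrix}1&-\alpha_R\\-\alpha_F&1\end{pmatrix}.$$

**Assumption 4.3.** The diode laws $D_1,D_2$ are maximally monotone, and $\alpha_F,\alpha_R\ge0$ satisfy $\alpha:=\max\{\alpha_F,\alpha_R\}<1$.

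In place of an angle bound, we use the fact that the transistor behaves like a diode at one of its two ports. This is the diagonal dominance property underlying [12].

**Lemma 4.4.** *Suppose that Assumption 4.3 holds.*

1. *If $j$ maximizes $|\Delta u_j|$, then $(M\Delta u)_j=\kappa\Delta u_j$ for some $\kappa\in[1-\alpha,1+\alpha]$.*
2. *For $\tau>0$ and $b\in\mathbb R^2$, the equation $(1+\tau/r)v+\tau Mu=b$ has exactly one solution with $u_j\in D_j(v_j)$. The map $b\mapsto v$ is $(1-\alpha)^{-1}$-Lipschitz.*

*Proof.* Item 1 follows from $|(M\Delta u)_j-\Delta u_j|\le\alpha|\Delta u_j|$.

For item 2, Minty's theorem gives a unique solution of $(1+\tau/r)v+\tau u=d$ with $u_j\in D_j(v_j)$. By monotonicity, $v$ and $\tau u$ are $1$-Lipschitz in $d$. The required equation is $d=b+(I-M)\tau u(d)$. Since $\|I-M\|=\alpha$, Banach's fixed point theorem gives a unique $d$, which is $(1-\alpha)^{-1}$-Lipschitz in $b$. ∎

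Finally, we exclude that a load and its junction both act incrementally as short circuits, or both as open circuits.

**Assumption 4.5.** Let $Y_j=R_j^{-1}+\frac1r\mathrm{id}$. For $j=1,2$, the operators $Y_j$ and $D_j$ are not both multi-valued, and $Y_j^{-1}$ and $D_j^{-1}$ are not both multi-valued.

For Shockley diodes, this places no restriction on the loads. For arbitrary diodes, including ideal ones, it holds when the loads are strictly increasing functions. It also holds whenever $\sigma>0$ and $\mu>-1/r$.

## 5. Common-emitter amplifiers

### 5.1. Background on Chambolle–Pock

For sources $s_v,s_i\in\mathbb R^2$, let

$$\tilde R(i)=R_1(i_1)\times R_2(i_2)+s_v,\qquad\tilde G(v)=T_{\rm NPN}(v)+\tfrac1rv+s_i.$$

An *operating point* is a solution $(i,v)$ of

$$0\in\tilde R(i)+v,\qquad0\in\tilde G(v)-i. \tag{6}$$

The amplifier of [1] has $R_1=R_C$, $R_2=R_E$, $s_v=(v_+-v_{\rm in},-v_{\rm in})$ and $s_i=0$. The iteration studied there is

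$$\begin{aligned}\bar i^k&=J_{\gamma\tilde R}(i^k-\gamma v^k),\\ \bar v^k&=J_{\tau\tilde G}\big(v^k+\tau(2\bar i^k-i^k)\big),\\ (i^{k+1},v^{k+1})&=(1-\lambda)(i^k,v^k)+\lambda(\bar i^k,\bar v^k).\end{aligned}\tag{CPA}$$

For $\gamma\tau=1$, it is well known to reduce to Douglas–Rachford splitting [3], which is itself a proximal point method [17]. Explicitly, put $z=v-\tau i$, and let $e(z)$ be obtained by applying Lemma 4.2 to each coordinate of $\tilde R$. Then

$$\bar i=\gamma(e-z),\qquad\bar v=J_{\tau\tilde G}(2e-z),\qquad z^{k+1}=z^k-\lambda F(z^k),\quad\text{where }F=e-\bar v. \tag{7}$$

If $F(z)=0$, then $(\bar i,\bar v)$ solves (6) and $z=\bar v-\tau\bar i$. Conversely, every solution $(i,v)$ gives a zero $z=v-\tau i$ of $F$ with $(\bar i,\bar v)=(i,v)$. Zeros of $F$ thus correspond bijectively to operating points.

### 5.2. Convergence

**Theorem 5.1.** *Suppose that Assumptions 4.1, 4.3 and 4.5 hold, and let $\gamma,\tau>0$ and $\lambda$ satisfy*

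$$\gamma\tau=1,\qquad0<\lambda<\bar\lambda:=1+\min\{\tau\mu,\gamma\sigma\}.$$

*Then (CPA) is well defined from every initial point, and the following hold.*

1. *There is at most one operating point. If there is one, $(i^k,v^k)$ converges to it.*
2. *If $\sigma>0$ and $\mu>-1/r$, an operating point $(i^\star,v^\star)$ exists, and*
$$\|(i^k,v^k)-(i^\star,v^\star)\|\le C\varrho^k\|(i^0,v^0)-(i^\star,v^\star)\|$$
*with $\varrho<1$. This estimate remains valid when $\gamma$ is replaced by any $\gamma'$ with $|\gamma'\tau-1|\le\varepsilon$. The constants $C$, $\varrho$ and $\varepsilon>0$ depend only on $\alpha,r,\mu,\sigma,\tau,\lambda$.*

*Proof.* Since $1+\tau\mu>\lambda>0$, Lemmas 4.2 and 4.4 show that $e$, $\bar i$, $\bar v$ and $F$ are everywhere defined Lipschitz functions of $z$. We verify the hypothesis of Corollary 3.4 for $T=\mathrm{id}-\lambda F$.

Consider two distinct values of $z$. Put $b=2e-z$, and let $u$ denote the diode currents associated with $\bar v$. If $\Delta u\neq0$, choose $j$ maximizing $|\Delta u_j|$. Otherwise, choose any $j$ with $\Delta z_j\ne0$. By Lemma 4.4,

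$$\Delta b_j=(1+\tau/r)\Delta\bar v_j+\tau\kappa\Delta u_j,\qquad\kappa>0,\qquad\Delta\bar v_j\Delta u_j\ge0.$$

Consequently, for some $t\in[0,1]$,

$$(1+\tau/r)\Delta\bar v_j=t\,\Delta b_j,\qquad\tau\kappa\Delta u_j=(1-t)\Delta b_j.$$

If $\Delta z_j=0$, then $\Delta b_j=0$ and hence $\Delta u_j=0$, contrary to the choice of $j$. So $\Delta z_j\ne0$. With $\nu=\Delta e_j/\Delta z_j$, we have $\Delta b_j=(2\nu-1)\Delta z_j$, and therefore

$$f:=\frac{\Delta F_j}{\Delta z_j}=(1-t)\nu+t\nu',\qquad\nu':=\frac{(1-\nu)+(\tau/r)\nu}{1+\tau/r}. \tag{8}$$

Thus $f$ is a convex combination of $\nu$ and $1-\nu$. Lemma 4.2 gives

$$f\le\max\{\nu,1-\nu\}\le1/\bar\lambda,$$

which also shows that $\bar\lambda\le2$. The same lemma gives $\nu\geq0$ and $1-\nu\ge\tau\mu\nu$, so that

$$\nu'\ge\frac{\tau(\mu+1/r)}{1+\tau/r}\,\nu\ge0. \tag{9}$$

Hence $f\ge0$. Equality can occur in only two ways.

- *Case $\nu=t=0$.* Here $\Delta e_j=0\ne\Delta\bar i_j$, so $Y_j$ is multi-valued. Also $\Delta b_j\neq0$, so $\Delta\bar v_j=0\ne\Delta u_j$ and $D_j$ is multi-valued.
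- *Case $\nu'=0$ and $t=1$.* Here $\nu\ge1$, so $\Delta e_j\ne0$ and $\Delta b_j\ne0$. The equation $\nu'=0$ says that $\Delta\bar i_j-\Delta e_j/r=0$, so $Y_j^{-1}$ is multi-valued. Also $\Delta u_j=0\ne\Delta\bar v_j$, so $D_j^{-1}$ is multi-valued.

Assumption 4.5 excludes both cases. We conclude that

$$0<1-\lambda/\bar\lambda\le\Delta T_j/\Delta z_j<1.$$

Corollary 3.4 now gives uniqueness, and convergence of $z^k$ if an operating point exists. By continuity, $(\bar i^k,\bar v^k)$ converges to that point. Since $|1-\lambda|<1$, so does $(i^k,v^k)$. This proves item 1.

In item 2, Lemma 4.2 and (9) bound $\nu$ and $\nu'$, and hence $f$, away from zero. The second part of Corollary 3.4 gives existence and a linear rate for $z^k$. The rate passes to $(\bar i^k,\bar v^k)$ by Lipschitz continuity, and to $(i^k,v^k)$ because $|1-\lambda|<1$. All constants depend only on the listed parameters.

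It remains to perturb $\gamma$. Let $\Phi_{\gamma'}$ be the map sending one iterate $\chi=(i,v)$ to the next when the first stepsize is $\gamma'$. By Lemma 4.2, applied with $1/\gamma'$ in place of $\tau$, the resolvents $J_{\gamma'\tilde R}$ are everywhere defined and uniformly Lipschitz for $\gamma'$ near $\gamma$. The same is then true of the maps $\Phi_{\gamma'}$, and all of them fix $\chi^\star=(i^\star,v^\star)$.

Let $\bar i=J_{\gamma'\tilde R}(i-\gamma'v)$ and $d=(i-\bar i)/\gamma'$. Then $d-v\in\tilde R(\bar i)$, and therefore

$$\bar i=J_{\gamma\tilde R}\big(i-\gamma v+(\gamma-\gamma')d\big).$$

The vector $d$ is a uniformly Lipschitz function of $\chi$ that vanishes at $\chi^\star$. It follows that

$$\|\Phi_{\gamma'}\chi-\Phi_\gamma\chi\|\le C'|\gamma'-\gamma|\,\|\chi-\chi^\star\|.$$

Choose $N$ such that $\Phi_\gamma^N$ divides the distance to $\chi^\star$ by at least four. Applying the last estimate $N$ times shows that $\Phi_{\gamma'}^N$ divides it by at least two when $\gamma'$ is close enough to $\gamma$. This gives the claimed rate. ∎

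The proof uses little about the transistor. Following the terminology of [12], call $G:\mathbb R^2\rightrightarrows\mathbb R^2$ a *$P_0$ two-port* if any two distinct points $(v,i)$ of its graph admit a port $j$ with $(\Delta v_j,\Delta i_j)\ne0$ and $\Delta v_j\Delta i_j\ge0$.

This is exactly the condition that the operating point be unique, when it exists, for all positive linear loads and all sources. Indeed, two points violate the condition precisely when $\Delta v_j=-\rho_j\Delta i_j$ for some $\rho_1,\rho_2>0$.

**Corollary 5.2.** *Let $\tilde G$ be any $P_0$ two-port for which $J_{\tau\tilde G}$ is everywhere defined and Lipschitz. Let $R_1,R_2$ be maximally monotone, with neither $R_j$ nor $R_j^{-1}$ multi-valued. Then item 1 of Theorem 5.1 holds for $\gamma\tau=1$ and $0<\lambda<1$.*

*Proof.* The assumptions on the loads give $\nu\in(0,1)$. If $\Delta b\ne0$, take $j$ from the $P_0$ property. Then $\Delta b_j\neq0$, and hence $\Delta z_j\ne0$. If $\Delta b=0$, take any $j$ with $\Delta z_j\ne0$. In both cases, $\Delta\bar v_j=t\Delta b_j$ for some $t\in[0,1]$. Thus $f=(1-t)\nu+t(1-\nu)\in(0,1)$, and we conclude as before. ∎

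### 5.3. Examples

We first compare Theorem 5.1 with [1], and then examine its hypotheses. An *ideal diode* is the normal cone of $(-\infty,0]$.

**Example 5.3 (the two load classes of [1]).** Maximally $\sigma$-monotone loads satisfy Assumption 4.1 with $\mu=0$. For every $\sigma>0$ and every finite $r$, Theorem 5.1 gives linear convergence for all $\tau>0$ and $\lambda\in(0,1)$. No relation between $\sigma$ and $r$ is needed. For positive linear resistors, one may also take $r=\infty$ and $\lambda=1$.

The semimonotone class of [1] corresponds to $\mu=-\frac1{9r}$ and $\sigma=r$, and also falls under item 2. For the tunnel diode with slopes $1/r_1$ and $-1/r_2$, that class requires $r_1\ge r$ and $r_2\ge9r$. With a positive linear emitter resistor, Theorem 5.1 requires only $r_2>r$, with $\tau<r_2$ and $\lambda<1-\tau/r_2$.

The constants do not depend on the sources. For a bounded time-varying input and bounded initial data, the response therefore converges uniformly in time.

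**Example 5.4 (the angle bound is not enough).** Identify $\mathbb R^2$ with $\mathbb C$. Let $\tilde G$ be multiplication by a number $g\neq0$ with argument $\theta\in(\frac\pi2,\pi)$, which is a $\theta$-angle-bounded operator. Take $s_v=0$ and $R_j^{-1}=\mu\,\mathrm{id}$ with $0<\mu<-\operatorname{Re}g$. Then $F$ is multiplication by

$$\frac{\tau(\mu+g)}{(1+\tau\mu)(1+\tau g)}.$$

For small $\tau$, this number has negative real part. Every nonzero orbit of (7) then diverges, whatever the value of $\lambda>0$.

**Example 5.5 (the threshold $-1/r$ is optimal).** Take ideal diodes and $R_j^{-1}=\mu\,\mathrm{id}$ with $\mu<-1/r$. Let $1+\tau\mu>0$. Choose the sources so that there is an operating point with $v^\star_1,v_2^\star<0$, and let $z^\star$ be the corresponding zero of $F$.

Here $\nu=1/(1+\tau\mu)>1$, so both diodes remain off when $z\le z^\star$ componentwise. On this set, $F(z)=f\,(z-z^\star)$ with

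$$f=\frac{\tau(\mu+1/r)}{(1+\tau\mu)(1+\tau/r)}<0.$$

Hence every orbit starting at $z^0\le z^\star$ with $z^0\ne z^\star$ diverges, for every $\lambda>0$.

**Example 5.6 (Assumption 4.5 cannot be omitted).** Take ideal diodes, $\alpha_F>0$, $r=\infty$, $R_1\equiv0$, $R_2^{-1}\equiv0$, $s_v=0$ and $s_i=(0,1)$. An operating point is given by $v=0$ and $u=(1/\alpha_F,0)$. However, for $z_2\le0$, iteration (7) maps $(0,z_2)$ to $(0,z_2-\lambda\tau)$, and so diverges.

**Example 5.7 (a cycle under over-relaxation).** Suppose that $\alpha_F\alpha_R>8/9$, which holds for the parameters used in [1]. Take $\gamma=\tau=1$, $\lambda=3/2$, $r=\infty$, zero sources, and linear loads with $e_j=\nu_jz_j$. Choose $c$ with $\frac4{3\alpha_R}<c<\frac{3\alpha_F}2$. Let $\omega=\sqrt{-1}$ and $\phi=\frac23(1-\omega)$, and define

$$\hat u=(1+\omega,\,c),\qquad\hat z_j=\frac{(M\hat u)_j}{\phi-1+\nu_j},\qquad\hat v_j=(\nu_j-\phi)\hat z_j.$$

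Then

$$\hat v_j+(M\hat u)_j=(2\nu_j-1)\hat z_j,\qquad\hat z_j-\tfrac32(\nu_j\hat z_j-\hat v_j)=\omega\hat z_j.$$

Thus $z^k=\operatorname{Re}(\omega^k\hat z)$ is a $4$-periodic orbit of (7), provided that $\operatorname{Re}(\omega^k\hat u_j)\in D_j(\operatorname{Re}(\omega^k\hat v_j))$ for all $k$ and $j$.

At $(\nu_1,\nu_2)=(0,1)$, we find

$$\hat v_1=\tfrac25\big(\alpha_Rc+2+\omega(3\alpha_Rc-4)\big),\qquad\hat v_2=\tfrac14\big(4\alpha_F-c+\omega(3c-2\alpha_F)\big).$$

So $\hat v_1$ lies in the open first quadrant, and $\operatorname{Re}\hat v_2>|\operatorname{Im}\hat v_2|$. These strict inequalities persist for nearby $(\nu_1,\nu_2)\in(0,1)^2$, which correspond to positive resistors. The required inclusions then hold for $D_1=\partial|\cdot|$ and for $D_2$ the normal cone of $[-\operatorname{Re}\hat v_2,\operatorname{Re}\hat v_2]$.

This circuit satisfies Assumptions 4.1, 4.3 and 4.5. If $\mathrm{id}-F$ were firmly nonexpansive in some inner product, then (7) would converge for all $\lambda\in(0,2)$. The cycle shows that no such inner product exists.

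## 6. Conclusion

We proved that proximal point iterations converge for continuous planar P-functions with a zero. As a consequence, Chambolle–Pock solves the common-emitter amplifier without leakage resistors, and with negative load conductances down to the optimal threshold $-1/r$. The result extends to $P_0$ two-ports with a Lipschitz resolvent.

The constants in the linear rate come from a compactness argument, and explicit values remain to be found. The behavior for $\gamma\tau$ far below $1$ is also open outside the setting of [1]. By Remark 3.5, networks with more than two ports will require structure beyond the P-property.
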